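# The approximability of time-dependent shortest paths with cumulative waiting limits

Claude

*Autonomous unpublished manuscript*

**Abstract**

A driver crosses a network with consistent (FIFO) piecewise linear travel times, and only her driving time is counted. Omer and Poss showed that this problem is inapproximable when the cumulative wait at each node is limited, using limits that grow with the network. We study the case where no limit exceeds $\beta$ times the minimum travel time, for a fixed rational $\beta>0$. Never waiting is then a $(1+\beta)$-approximation. We prove that every smaller constant ratio is $\mathcal{NP}$-hard to achieve, even on cactus networks with slopes in $\{-1,0,1\}$, and even if the cumulative limits may be exceeded by any constant factor. We then let this factor $\sigma$ grow with the number $n$ of nodes. For $1\le\sigma\le(\log n)^{2-\eta}$, with $\eta\in(0,1)$ fixed, we obtain the ratio $1+\beta\exp(-\sigma/O(\log n))$ in quasi-polynomial time. The term $O(\log n)$ cannot be replaced by $(\log n)^{1-\eta}$ unless $\mathcal{NP}$ has quasi-polynomial-time algorithms. On trees, the polynomial-time approximation threshold is $1+\beta/2$ unless $\mathcal P=\mathcal{NP}$.

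**keywords:** Time-dependent networks; Shortest paths; Waiting; Hardness of approximation; Resource augmentation.

## 1 Introduction

Consider a driver who has to cross a congested road network and who can put her stops to good use, so that only the time at the wheel is lost. She may let a traffic jam clear while she works in a café or visits a museum, and she may make a detour to find such a place. Each place, however, is worth only a limited amount of her time, and coming back later does not renew that amount. Omer and Poss [13] introduced this problem under the name TWTDSP. They proved that, unless $\mathcal P=\mathcal{NP}$, it cannot be approximated within any polynomial-time computable factor.

In their instances, arcs can be crossed in one time unit while the waiting limits grow at least linearly with the number of nodes. For a driver who takes short breaks, it is more natural to bound the ratio $\beta$ of the largest limit to the smallest travel time. Taking a fastest route and never waiting is then within a factor $1+\beta$ of optimal. We ask whether an efficient algorithm can guarantee more, and how much it helps to let the algorithm exceed the limits.

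### Literature review

In consistent networks, earliest arrival times can be computed by Dijkstra's algorithm [7, 10]. Waiting matters once the objective differs from the arrival time. Cai et al. [3] gave dynamic programs for such models in discrete time. Omer and Poss [14] showed that driving time can be minimized in polynomial time if only the total wait is bounded, and He et al. [9] classified variants that penalize or bound the total wait on a subset of nodes.

The main model of [13], WTDSP, bounds the wait at each *visit* of a node. It is $\mathcal{NP}$-hard, but it has an approximation scheme that is polynomial in the ratio of the total waiting bound to the minimum travel time. For cumulative limits, the only approximability result we know is the negative one quoted above [13, Proposition 9].

Our techniques are closest to work on other path problems. Chekuri and Pál [5] introduced the recursive greedy method, which approximates the maximum of a submodular function over walks within a logarithmic factor in quasi-polynomial time. Halperin and Krauthgamer [8] obtained polylogarithmic hardness for group Steiner tree by composing a reduction with itself. For paths with vector costs, Li et al. [11] approximate the largest coordinate within a squared logarithm in quasi-polynomial time. Carlson et al. [4] proved a nearly matching lower bound, and also treated $\ell_p$ norms. In their construction, a load $k$ grows by about $\sqrt k$ at each level of a recursion, and we use the same mechanism. We also borrow a layout from the recent hardness construction for orienteering with time windows in [6]: a recursive tree in which the vehicle chooses one arm at each stage.

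### Our contributions

Let $\sigma\ge1$ be the factor by which an algorithm may exceed the cumulative limits. Its solution is compared with the optimum under the original limits. The value $\sigma=1$ gives the constraints of TWTDSP, and $\sigma=\infty$ gives those of WTDSP.

Our first result is that, for fixed $\beta$ and $\sigma$, no polynomial-time algorithm has a better constant ratio than never waiting, unless $\mathcal P=\mathcal{NP}$. This holds on cactus networks, which are planar and have treewidth two, and with slopes in $\{-1,0,1\}$. In particular, the approximation scheme of [13] cannot be extended to cumulative limits, however small the constant $\beta$ is.

Our second result concerns growing $\sigma\le(\log n)^{2-\eta}$. If $\mathcal{NP}$ has no quasi-polynomial-time algorithms, the best ratio achievable in quasi-polynomial time for fixed $\beta$ lies between
$$1+\beta\exp\left(-\frac{\sigma}{(\log n)^{1-\eta}}\right)\qquad\text{and}\qquad 1+\beta\exp\left(-\frac{\sigma}{O(\log n)}\right).$$
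Relaxing the limits is thus almost useless until $\sigma$ is nearly logarithmic. From then on, the error decreases exponentially.

A bound on the largest load or on a norm of the loads, as in [4], does not suffice for these statements. A driver who loses the use of a few overloaded nodes loses almost nothing. We have to bound the *fraction of the total load* that lies above the level $\sigma$, and we do so over the whole range by comparison with an explicitly solvable recurrence.

Finally, on trees, the threshold drops to $1+\beta/2$, and routes without detours attain it up to any $\epsilon>0$.

### Organization of the article

Section 2 gives the definitions. Section 3 establishes the combinatorial gap behind our lower bounds, and Section 4 transfers it to time-dependent networks. The algorithm is in Section 5, and Section 6 deals with trees.

## 2 Problem definition and notations

We use the model of [13]. The directed graph $G=(V,A)$ has $n$ nodes, and the destination $d$ is reachable from the origin $o\ne d$. Each arc $e$ has a continuous, piecewise linear, eventually constant travel time $C_e$ with rational data. We assume that $C_{min}=\min_{e,t}C_e(t)\ge1$ and that the network is *consistent*, meaning that each map $t\mapsto t+C_e(t)$ is nondecreasing. Nonnegative integer bounds $W$ and $W_v$, $v\in V$, are given, and
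$$\beta=\max_{v\in V}W_v/C_{min}.$$

A solution consists of a path $p=(v_1=o,\dots,v_{|p|}=d)$, which may repeat nodes, and waits $w_k\ge0$. Its departure times are $t_1=w_1$ and $t_{k+1}=t_k+C_{v_kv_{k+1}}(t_k)+w_{k+1}$. Its cost is
$$T(p,w)=\sum_{k<|p|}C_{v_kv_{k+1}}(t_k)=t_{|p|}-\sum_kw_k.\tag{1}$$
The solution is *$\sigma$-feasible* if
$$\sum_kw_k\le W,\qquad w_k\le W_{v_k}\ \text{ for all }k,\qquad\sum_{k:v_k=v}w_k\le\sigma W_v\ \text{ for all }v.$$
TWTDSP asks for the minimum cost $\mathrm{opt}$ of a $1$-feasible solution. A *$(\gamma,\sigma)$-approximation* returns a $\sigma$-feasible solution of cost at most $\gamma\,\mathrm{opt}$. We may assume that an optimal solution meets $d$ only at its end and does not wait there.

**Observation 1** (see [13, Lemma 3]). *Decreasing the waits of a solution by a total of $\delta$ increases its cost by at most $\delta$.*

Indeed, consistency implies that $t_{|p|}$ does not increase, and (1) applies. An optimal solution has at most $\mathrm{opt}/C_{min}$ arcs, so it waits at most $\beta\,\mathrm{opt}$ in total. This gives our benchmark.

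**Observation 2.** *A fastest path without waits is a $(1+\beta,1)$-approximation.*

We call $G$ a tree or a cactus if its underlying undirected graph is one, after merging opposite arcs. In a cactus, every edge lies on at most one cycle. We write $x^+=\max(x,0)$ and $\log=\log_2$. The class of problems solvable in deterministic quasi-polynomial time is denoted by $\mathcal{QP}$.

## 3 Unavoidable repetitions

A *choice system* consists of a finite set $U$ with $|U|\ge2$, a partition of $U$ into *arms* $U_a$, and a list of *stages*. For each arm $a$, stage $x$ offers a nonempty set $S_{x,a}\subseteq U_a$. The size $s_x$ of this set does not depend on $a$, and $\sum_xs_x=|U|$.

A *choice* $\varphi$ assigns an arm to each stage. We let $\mu_\varphi(u)$ be the number of stages $x$ with $u\in S_{x,\varphi(x)}$. The mean of $\mu_\varphi$ over $U$ is $1$.

A *plan* of depth $h$ is a rooted tree whose vertices, called *runs*, carry words over $U$. The root carries the empty word. A run of a word $z$ with $|z|<h$ makes its own choice $\varphi$. For every pair $(x,u)$ with $u\in S_{x,\varphi(x)}$, it has one child carrying $zu$. Let $X(z)$ be the number of runs of $z$. Then $X$ has mean $1$ on $U^h$, and the *excess* of the plan is
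$$\mathrm{ex}_\sigma=|U|^{-h}\sum_{z\in U^h}(X(z)-\sigma)^+\in[0,1].$$

**Proposition 1.** *Given a 3-CNF formula of size $s$ and an integer $h\ge100$, one can construct in time $s^{O(\log h)}$ a choice system with the following properties.*

1. *If the formula is satisfiable, some plan of depth $h$ has $X(z)=1$ for all $z\in U^h$.*
2. *Otherwise, every plan of depth $h$ has $\mathrm{ex}_\sigma\ge\exp(-3600\,\sigma/h)$ for all $1\le\sigma\le h^2/10^4$.*

We rely on the following standard consequence of the PCP theorem [1] and parallel repetition [15]. Given a formula of size $s$ and $\delta\in(0,1/2)$, one can construct in time $s^{O(\log(1/\delta))}$ a bipartite graph without isolated vertices, with edge set $F$, and explicit maps $\pi_f:\mathbb Z_D\to\mathbb Z_D$, $f\in F$. A labeling $\psi$ of the vertices by $\mathbb Z_D$ satisfies the edge $f=(v,v')$, written from left to right, if $\pi_f(\psi(v))=\psi(v')$. If the formula is satisfiable, some labeling satisfies all edges. Otherwise, every labeling satisfies at most a fraction $\delta$ of them.

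We need two lemmas. The first combines the set system of Lund and Yannakakis [12] with a cyclic shift that sends different labels to different arms.

**Lemma 1.** *Given a formula of size $s$ and an integer $K\ge2$, one can construct a choice system in time $s^{O(\log K)}$ such that the following holds. If the formula is satisfiable, some choice has $\mu_\varphi\equiv1$. Otherwise, for all $1\le k\le K$, all choices $\varphi_1,\dots,\varphi_k$, and uniform $u\in U$,*
$$\mathbb E\Big(\sum_{j=1}^k\mu_{\varphi_j}(u)-k\Big)^+\ge\frac{\sqrt k}6.\tag{2}$$

*Proof.* Take $\delta=1/(24K^2)$. Let $\Xi$ be an indexed family of $D^{O(1)}$ maps $\xi:\mathbb Z_D\to\{-1,1\}$ whose values are uniform and 4-wise independent. For instance, take one bit of the values of a random polynomial of degree at most three over a field of characteristic two with at least $D$ elements.

The arms are $U_a=F\times\Xi\times\{a\}$, for $a\in\mathbb Z_D$. The stages are the pairs $(v,i)$, where $v$ is a vertex and $i\in\mathbb Z_D$. Set
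$$S_{(v,i),a}=\begin{cases}\{(f,\xi,a):v\in f,\ \xi(\pi_f(i-a))=1\}&\text{if $v$ is on the left,}\\ \{(f,\xi,a):v\in f,\ \xi(i-a)=-1\}&\text{if $v$ is on the right.}\end{cases}$$
Then $s_{(v,i)}=\deg(v)|\Xi|/2$, and these sizes sum to $D|F||\Xi|=|U|$.

If $\psi$ satisfies all edges, choose $\varphi(v,i)=i-\psi(v)$. For each $v$ and $a$, exactly one stage $(v,i)$ chooses $a$, and it has $i-a=\psi(v)$. An element $((v,v'),\xi,a)$ is therefore covered exactly once: by $v$ if $\xi(\psi(v'))=1$, and by $v'$ otherwise.

Now suppose that the formula is unsatisfiable. Let $I_{v,a}$ be the multiset of labels $i-a$, taken over all $(i,j)$ with $\varphi_j(v,i)=a$. Fix $f=(v,v')$ and $a$, and put $r=|I_{v,a}|+|I_{v',a}|$. As a function of $\xi$, the quantity $Y=\sum_j\mu_{\varphi_j}(f,\xi,a)-k$ equals
$$Y=\frac r2-k+\frac12\sum_{b\in\mathbb Z_D}\alpha_b\,\xi(b),$$
where $\alpha_b$ is the multiplicity of $b$ in $\pi_f(I_{v,a})$ minus its multiplicity in $I_{v',a}$. By 4-wise independence,
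$$\mathbb E_\xi Y^2=\frac14\Big((r-2k)^2+\sum_b\alpha_b^2\Big),\qquad\mathbb E_\xi Y^4\le3(\mathbb E_\xi Y^2)^2.$$
Hölder's inequality then gives $\mathbb E_\xi|Y|\ge(\mathbb E_\xi Y^2/3)^{1/2}$.

Call $(f,a)$ *bad* if $r\le4k$ and $\pi_f(I_{v,a})$ meets $I_{v',a}$. For fixed $a$, label each vertex $v$ independently by a random member of $I_{v,a}$, or arbitrarily if there is none. Each bad edge is satisfied with probability at least $1/(4k^2)$. Hence at most a fraction $4k^2\delta\le1/6$ of the pairs are bad.

Every other pair has $\mathbb E_\xi Y^2\ge k/2$. This is clear if $r>4k$. If the two multisets do not meet, then $\sum_b\alpha_b^2\ge\sum_b|\alpha_b|=r$, and $(r-2k)^2+r\ge2k$ because $r-2k$ is an integer.

Averaging over $U$ yields $\mathbb E|Y|\ge\frac56\sqrt{k/6}\ge\sqrt k/3$. Since $Y$ has mean zero on $U$, we obtain (2). □

The second lemma describes how these fluctuations accumulate.

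**Lemma 2.** *Let $X_0=1,X_1,\dots,X_h$ be nonnegative integer random variables with $\mathbb E[X_{j+1}\mid X_j]=X_j$. Suppose that $\mathbb E[(X_{j+1}-k)^+\mid X_j=k]\ge\sqrt k/6$ for $1\le k\le h^2$. Then $\mathbb E(X_h-\sigma)^+\ge\exp(-3600\,\sigma/h)$ for $1\le\sigma\le h^2/10^4$.*

*Proof.* Put $y_i=i(i+1)/1800$ and $E_j(i)=\mathbb E(X_j-y_i)^+$. We claim that, for $1\le i\le h$,
$$E_{j+1}(i)\ge\frac{i+1}{4i+2}E_j(i-1)+\frac12E_j(i)+\frac i{4i+2}E_j(i+1).\tag{3}$$
The three weights sum to $1$, and the corresponding average of $y_{i-1},y_i,y_{i+1}$ is $y_i$.

We prove (3) conditionally on $X_j=k$. If $k\notin(y_{i-1},y_{i+1})$, the right-hand side is $(k-y_i)^+$, and Jensen's inequality applies. Otherwise, $1\le k\le h^2$. The right-hand side is then at most $k-y_{i-1}$, and the left-hand side is at least $\sqrt k/6-(y_i-k)^+$. It thus suffices to show that
$$\frac{\sqrt k}6\ge y_{i+1}-y_{i-1}=\frac{4i+2}{1800}.$$
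For $i=1$, this follows from $k\ge1$. For $i\ge2$, it follows from $k\ge i(i-1)/1800$ and $(4i+2)^2\le50\,i(i-1)$. This proves (3).

Next, define
$$P_j(i)=\binom{2j+1}{j-i}\Big/\binom{2j+1}{j},$$
which is zero for $i>j$. These numbers satisfy (3) with equality. To check this, let $b_-,b_0,b_+$ be the numerators of $P_j(i-1),P_j(i),P_j(i+1)$, and let $b=\binom{2j+3}{j+1-i}$. Then
$$b_-+2b_0+b_+=b,\qquad b_--b_+=\frac{2i+1}{2j+3}\,b.$$
The weighted average of the three numerators is therefore
$$\frac b4+\frac{b_--b_+}{4(2i+1)}=\frac{j+2}{2(2j+3)}\,b=b\,\binom{2j+1}{j}\Big/\binom{2j+3}{j+1},$$
as required. We have $E_j(0)=P_j(0)=1$, and $E_j(i)\ge0=P_j(i)$ for $i>j$. Induction on $j$ gives $E_j(i)\ge P_j(i)$ for all $i$ and all $j\le h$.

Take the least $i$ with $y_i\ge\sigma$. Then $i\ge42$ and $i(i-1)<1800\sigma$, so $i(i+1)\le2400\sigma$ and $i\le h/2$. Since $(1-x)/(1+x)\ge e^{-3x}$ on $[0,1/2]$,
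$$\mathbb E(X_h-\sigma)^+\ge P_h(i)=\prod_{l=1}^i\frac{h+1-l}{h+1+l}\ge\exp\left(-\frac{3i(i+1)}{2(h+1)}\right)\ge\exp\left(-\frac{3600\sigma}h\right).\qquad\square$$

*Proof of Proposition 1.* Apply Lemma 1 with $K=h^2$. In the satisfiable case, let every run make the choice with $\mu_\varphi\equiv1$.

Otherwise, fix a plan, draw $u_1,\dots,u_h$ independently and uniformly from $U$, and set $X_j=X(u_1\cdots u_j)$. If the $k$ runs of a word $z$ make the choices $\varphi_1,\dots,\varphi_k$, then $X(zu)=\sum_l\mu_{\varphi_l}(u)$. This sum has mean $k$ and satisfies (2) when $1\le k\le h^2$. Lemma 2 concludes the proof. □

## 4 Hardness

We now turn the excess of a plan into lost waiting time.

**Theorem 1.** *Fix a rational $\beta>0$. Consider the instances of TWTDSP with this value of $\beta$ in which $G$ is a cactus, all slopes belong to $\{-1,0,1\}$, and all data are polynomially bounded integers.*

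1. *For all constants $\sigma\ge1$ and $\epsilon>0$, there is no polynomial-time $(1+\beta-\epsilon,\sigma)$-approximation unless $\mathcal P=\mathcal{NP}$.*
2. *Let $\eta\in(0,1)$, and let $\sigma=\sigma(n)$ be polynomial-time computable, with $1\le\sigma\le(\log n)^{2-\eta}$. Unless $\mathcal{NP}\subseteq\mathcal{QP}$, there is no quasi-polynomial-time $(\gamma,\sigma)$-approximation with*
$$\gamma=1+\beta\exp\big(-\sigma/(\log n)^{1-\eta}\big).$$

We describe the network first, and then prove three lemmas about its solutions. Write $\beta=B/c$ with $B$ and $c$ positive even integers. Take the choice system of Proposition 1, and set $Q=h^3$ and $N=Q|U|^h$.

**The skeleton.** The skeleton is a rooted tree with a node $r_z$ for every word $z$ of length at most $h$.

- If $|z|<h$, then $r_z$ has a child $r_{z,a}$ for every arm $a$. The children of $r_{z,a}$ are the nodes $r_{zu}$, $u\in U_a$.
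- If $|z|=h$, then $r_z$ has $Q$ children $g_{z,1},\dots,g_{z,Q}$, called *gates*.

The root is $o$, and it has $d$ as an additional child.

**The timetable.** A *move* is a traversal of a skeleton edge, in a given direction and at a scheduled time. Every move lasts $L$, and every scheduled *stop* at a gate lasts $\theta$. These two even integers are fixed below. We schedule a run of $z$ recursively, with no idle time.

- If $|z|=h$, then for $q=1,\dots,Q$, the run moves to $g_{z,q}$, stops, and moves back to $r_z$.
- If $|z|<h$, the run goes through the stages in order. During stage $x$, one *itinerary* is scheduled for each arm $a$. It moves to $r_{z,a}$. For each $u\in S_{x,a}$, it then moves to $r_{zu}$, performs a run of $zu$, and moves back. Finally, it returns to $r_z$.

The itineraries of a stage start together. They also end together, because $|S_{x,a}|$ does not depend on $a$. The timetable consists of a run of the empty word starting at time $0$, followed by a move from $o$ to $d$. Let $H$ be the time at which this last move ends. Parts of the skeleton that no move enters are deleted.

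Each element of $U$ occurs in at most one itinerary per stage. By induction on the length of words, *distinct runs of the same word do not overlap in time*.

Selecting one itinerary in every stage determines a plan, formed by the runs reached from the root through selected itineraries. Following any plan involves $N$ stops and the same number $\Lambda\ge N$ of moves, including the move to $d$. This number does not depend on $L$ or $\theta$. We set
$$L=\Lambda c,\qquad M=\Lambda^3,\qquad\Delta=(M+1)c,\qquad\theta=MB+\Delta.$$
Thus $H=\Lambda L+N\theta\le\Lambda^4(B+3c)$. We take $h$ large enough, in terms of $B$ and $c$, that $2^{\Lambda-1}\ge H$.

**The network.** At each gate we attach a *rest area*: a directed cycle through the gate and $M$ new nodes, whose arcs have constant travel time $c$. The new nodes have $W_v=B$. All other nodes have $W_v=0$, and $W=NMB$. Waiting in a rest area requires driving around it, which takes time $\Delta$. Hence:

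> **(R)** A feasible solution that is at a gate at two times less than $\theta+1$ apart waits at most $MB+1$ in the rest area of that gate between these times.

Each skeleton edge is subdivided into $\Lambda$ edges. Consider a direction in which it has moves, and let $\Theta$ be the set of their starting times. For $j=0,\dots,\Lambda-1$, arc number $j$ in that direction has travel time
$$c+\min\{\operatorname{dist}(t-jc,\Theta),\,H\}.\tag{4}$$

These functions have slopes in $\{-1,0,1\}$ and are eventually constant. Their breakpoints are integers, since all scheduled times are even. The network is a cactus with $C_{min}=c$. Its data are $O(H)$, which is polynomial in $n\ge M$, and it can be built in time $|U|^{O(h)}$.

A driver who follows a plan on schedule, and who waits $B$ at each of the $M$ nodes during every stop, drives for
$$T_0=\Lambda^2c+N\Delta=H-NMB.$$
If $X\equiv1$ on $U^h$, this solution is $1$-feasible.

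An arbitrary solution need not follow the timetable. Call a subpath a *crossing* if it joins two distinct skeleton nodes and all its inner nodes are subdivision nodes.

**Lemma 3.** *Consider a crossing, from time $t$ to time $t'$, in a solution of cost less than $H$. Some move along the same edge and in the same direction has a starting time $\tau$ with $t<\tau+1$ and $t'\ge\tau+L$.*

*Proof.* Let $y_j+jc$ be the time at which the crossing first enters arc $j$, and let $y_\Lambda=t'-L$. Thus $y_0=t$. Since the cost is less than $H$, the truncation in (4) is never active, and
$$y_{j+1}\ge y_j+\operatorname{dist}(y_j,\Theta).$$
Suppose that $\Theta$ does not meet $(t-1,y_\Lambda]$. For $j<\Lambda$, a point of $\Theta$ nearest to $y_j$ cannot exceed $y_\Lambda$, because the inequality would then give $y_{j+1}>y_\Lambda$. So this nearest point is always the largest $\tau\in\Theta$ with $\tau\le t-1$. It follows that $y_j-\tau\ge2^j$. The last arc alone then costs more than $2^{\Lambda-1}\ge H$, a contradiction. □

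Assign such a move to every crossing. Consecutive moves have starting times with $\tau'+1>\tau+L$, hence $\tau'\ge\tau+L$ by integrality. They therefore form a *trip*: a walk from $o$ to $d$ in the skeleton that uses moves at their scheduled times and may remain at nodes in between.

**Lemma 4.** *For every trip, there is a plan containing all runs in which the trip makes a move.*

*Proof.* Consider a stage of a run of $z$, scheduled over $[\tau,\tau']$. Runs of $z$ do not overlap, so no move on an edge $r_zr_{z,a}$ is in progress between $\tau+L$ and $\tau'-L$. The trip is thus either inside the subtree of $r_{z,a}$ throughout $[\tau+L,\tau'-L]$, or outside it throughout. It is inside if it makes any move of itinerary $a$, including a move of a nested run.

These subtrees are disjoint, so the trip uses at most one itinerary of each stage. Select that itinerary, or an arbitrary one if the trip uses none. □

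A driver can still miss scheduled moves in order to remain longer in a rest area. The next lemma shows that this gains little.

**Lemma 5.** *Let $1\le\sigma\le Q$. For every $\sigma$-feasible solution $(p,w)$, there is a plan with*
$$T(p,w)\ge T_0+NMB\,(1-\sigma/Q)\,\mathrm{ex}_\sigma-N.$$

*Proof.* If $T(p,w)\ge H$, any plan will do. Otherwise, take the trip of the solution and the plan given by Lemma 4. By Lemma 3, the solution reaches $d$ no earlier than $H$.

A *stay* is the part of the solution between a crossing into a gate $g_{z,q}$ and the next crossing, which leaves that gate. All waiting takes place during stays. A stay is *short* if its two moves belong to the same run, and *long* otherwise.

A short stay corresponds to one stop of the plan. By Lemma 3 it lasts less than $\theta+1$, so it contains at most $MB+1$ of waiting by (R). Let $k_{z,q}\le X(z)$ be the number of short stays at $g_{z,q}$.

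A long stay enters $g_{z,q}$ in one run and leaves it in a later run of $z$. Both runs belong to the plan. Stops $q,\dots,Q$ of the first and stops $1,\dots,q$ of the second are scheduled between the two moves of this stay. None of them corresponds to a short stay, and none is counted for another long stay. If there are $l$ long stays, it follows that $\sum_{z,q}k_{z,q}\le N-lQ$. We also have $Q\sum_z\min(\sigma,X(z))=N-N\,\mathrm{ex}_\sigma$. Therefore
$$\sum_{z,q}\min(\sigma,k_{z,q})\le N-Z,\qquad\text{where }Z=\max(lQ,\,N\,\mathrm{ex}_\sigma).$$

The total wait in any rest area is at most $\sigma MB$. In an area without a long stay, it is at most $\min(\sigma,k_{z,q})MB+k_{z,q}$. At most $l\le Z/Q$ areas have a long stay, so
$$\sum_kw_k\le MB\,(N-Z+\sigma Z/Q)+N\le NMB\big(1-(1-\sigma/Q)\,\mathrm{ex}_\sigma\big)+N.$$
The result follows from (1) and $H=T_0+NMB$. □

*Proof of Theorem 1.* If the formula is satisfiable, then $\mathrm{opt}\le T_0$.

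Suppose that it is not, and let $1\le\sigma\le h^2/10^4$. Every plan has excess at least $E=\exp(-3600\sigma/h)$. Since $E\ge2^{-h}\ge1/\Lambda$ and $M=\Lambda^3$, we have $N\le NMB\,E/\Lambda$. Moreover,
$$T_0\le(1+2/\Lambda)\,NMc.\tag{5}$$
By Lemma 5, every $\sigma$-feasible solution satisfies
$$\frac{T(p,w)}{T_0}\ge1+\beta E\left(1-\frac\sigma Q-\frac3\Lambda\right)\ge1+\beta\exp\left(-\frac{3601\,\sigma}h\right).\tag{6}$$
The last step uses $\sigma/Q+3/\Lambda\le4\sigma/h^3\le1/(2h)$ and $1-1/(2h)\ge e^{-\sigma/h}$.

For part 1, choose a constant $h$ so large that $\sigma\le h^2/10^4$ and the right-hand side of (6) exceeds $1+\beta-\epsilon$. The reduction takes polynomial time, and the cost returned by the approximation algorithm decides satisfiability.

For part 2, choose $h=\lceil(\log s)^{6/\eta}\rceil$. The reduction takes time $s^{O(h\log h)}$, which is quasi-polynomial. For large $s$, we have $\log n\le h^{1+\eta/3}$, and hence $h\ge(\log n)^{1-\eta/3}$. Since $n$ tends to infinity with $s$, eventually $\sigma(n)\le h^2/10^4$ and $3601/h\le\frac12(\log n)^{-(1-\eta)}$. The right-hand side of (6) then exceeds $\gamma$, so the algorithm decides satisfiability in quasi-polynomial time. □

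The solution used in the satisfiable case has integer waits, while (6) holds for real waits. The theorem therefore applies to both versions of the problem.

## 5 A quasi-polynomial-time algorithm

We next show that the dependence on $\sigma$ in Theorem 1 is nearly optimal.

**Theorem 2.** *For an arbitrary instance of TWTDSP and rationals $\sigma\ge1$ and $\epsilon>0$, let $J=\max(n,\lceil n\beta/\epsilon\rceil)$ and $\kappa=\lceil\log J\rceil$. A $\sigma$-feasible solution of cost at most*
$$\big(1+\epsilon+\beta e^{-\sigma/(30\kappa)}\big)\,\mathrm{opt}$$
*can be computed in time $J^{O(\log J)}$ times a polynomial in the input size.*

For fixed $\beta$, take $\epsilon=1/n$. When $n$ is large, we have $\kappa\le4\log n$. For $1\le\sigma\le\log^2n$ and $x=\sigma/(240\log n)$, we then also have $1/n\le\beta e^{-x}(1-e^{-x})$. The ratio is thus at most $1+\beta\exp(-\sigma/(240\log n))$, as announced.

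The algorithm combines the recursion of [5] with an exponential potential, a tool familiar from online routing [2] and from the analysis in [11].

Let $\delta=\epsilon C_{min}$ and $b_v=\lfloor W_v/\delta\rfloor$, so that $\sum_vb_v\le J$. Sums below range over the nodes with $b_v\ge1$. A *pause* is a pair $(v,k)$ with $k\in\{1,\dots,b_v\}$, and it stands for a wait of $k\delta$ at $v$. A *schedule* $y$ is a nonempty sequence of pauses. Let $k_v(y)$ be the sum of the amounts $k$ of its pauses at $v$. The schedule is *light* if $k_v(y)\le b_v$ for all $v$. Its *type* $(j,\omega,v)$ records its number of pauses, its total amount, and its last node.

To execute $y$ from node $u$ at time $t$, drive to each pause along a fastest path that has at least one arc and no waits. We also allow the start symbol $u=\star$, which stands for $o$ with the first path allowed to be empty. Let $\mathrm{End}(u,t,y)$ be the time at which the last pause ends. It is nondecreasing in $t$ and can be computed by Dijkstra's algorithm. Schedules that cannot be executed are discarded throughout.

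Put $\lambda=1/(6\kappa)$. For positive weights $q=(q_v)$, define
$$\Phi_q(y)=\sum_vq_v\Big((1+\lambda/b_v)^{k_v(y)}-1\Big),\qquad\Psi_q(y)=\sum_vq_v\frac{k_v(y)}{b_v}.$$

> **Algorithm 1:** $\mathrm{Rec}(u,t,q;\,j,\omega,v)$, which returns a set of schedules of type $(j,\omega,v)$.
>
> 1. If $j=1$, return the schedule $(v,\omega)$ if $1\le\omega\le b_v$, and nothing otherwise.
> 2. For every node $v'$, every integer $1\le\omega'<\omega$, and every $y'\in\mathrm{Rec}(u,t,q;\lceil j/2\rceil,\omega',v')$:
>    - set $t'=\mathrm{End}(u,t,y')$ and $q'_x=q_x(1+\lambda/b_x)^{k_x(y')}$ for all $x$;
>    - form the candidate $y'y''$ for every $y''\in\mathrm{Rec}(v',t',q';\lfloor j/2\rfloor,\omega-\omega',v)$.
> 3. Group the candidates by $\lfloor\log_{1+\lambda}\Phi_q\rfloor$. From each group, return one that minimizes $\mathrm{End}(u,t,\cdot)$.

**Lemma 6.** *Let $y^*$ be a light schedule of type $(j,\omega,v)$ that can be executed from $u$, with $j\le2^\kappa$. Then $\mathrm{Rec}(u,t,q;j,\omega,v)$ contains a schedule $y$ with*
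$$\mathrm{End}(u,t,y)\le\mathrm{End}(u,t,y^*)\qquad\text{and}\qquad\Phi_q(y)\le2\lambda\Psi_q(y^*).$$

*Proof.* Let $c_i=\lambda e^{\lambda(3i+1)}$. For $i\le\kappa$, we have $c_i\le\lambda e^{2/3}\le2\lambda$. We show by induction that the statement holds with the factor $c_i$ whenever $j\le2^i$.

For $j=1$, take $y=y^*$. Since $\omega\le b_v$, we have $\Phi_q(y)\le q_v(e^{\lambda\omega/b_v}-1)\le c_0\Psi_q(y^*)$.

For $j\ge2$, split $y^*$ into halves $y_1^*,y_2^*$ as in the algorithm, and write $\bar c=c_{i-1}$. The first recursive call for the type of $y_1^*$ returns a schedule $y'$ that ends no later than $y_1^*$ and has $\Phi_q(y')\le\bar c\,\Psi_q(y_1^*)$. The second call returns a schedule $y''$ with $\Phi_{q'}(y'')\le\bar c\,\Psi_{q'}(y_2^*)$ that ends no later than $y_2^*$ started at time $t'$. By monotonicity, $y'y''$ ends no later than $y^*$.

Because $y_2^*$ is light,
$$\Psi_{q'}(y_2^*)\le\Psi_q(y_2^*)+\sum_x(q'_x-q_x)=\Psi_q(y_2^*)+\Phi_q(y').$$
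Hence
$$\Phi_q(y'y'')=\Phi_q(y')+\Phi_{q'}(y'')\le(1+\bar c)\Phi_q(y')+\bar c\,\Psi_q(y_2^*)\le\bar c(1+\bar c)\Psi_q(y^*).$$
Step 3 loses at most a factor $1+\lambda$ and does not delay the end. Finally, $\bar c(1+\bar c)(1+\lambda)\le\bar c\,e^{3\lambda}=c_i$. □

*Proof of Theorem 2.* Call $\mathrm{Rec}(\star,0,b;j,\omega,v)$, with weights $b=(b_v)$, for all types with $j\le\omega\le\min(J,W/\delta)$. Execute each returned schedule and continue to $d$ along a fastest path. Keeping the path fixed, decrease the waits until the total at each node $x$ is at most $\sigma b_x\delta$. The resulting solutions are $\sigma$-feasible. Return the best among them and a fastest path without waits.

For the analysis, round every wait of an optimal solution down to a multiple of $\delta$. There are at most $\mathrm{opt}/C_{min}$ positive waits, so the cost becomes at most $(1+\epsilon)\mathrm{opt}$ by Observation 1. If no wait remains, we are done. Otherwise, the remaining waits form a light schedule $y^*$ of one of the enumerated types, and its total amount satisfies $\omega\delta\le\beta\,\mathrm{opt}$.

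Let $y$ be given by Lemma 6. Before its waits are decreased, its solution reaches $d$ no later than the rounded optimum and has the same total wait. By (1), its cost is at most $(1+\epsilon)\mathrm{opt}$.

It remains to bound the waiting time that is removed. Put $\nu=\ln(1+\lambda)\ge0.9\lambda$ and $z_v=\nu k_v(y)/b_v$. Since $(1+\lambda/b_v)^{b_v}\ge1+\lambda$,
$$\sum_vb_v(e^{z_v}-1)\le\Phi_b(y)\le2\lambda\omega\le3\nu\omega.$$
Define
$$g(s)=\frac1{\nu\omega}\sum_vb_v(z_v-s)^+.$$
This function is convex, and $g(0)=1$. The inequality $(z-s)^+\le e^{-s}(e^z-1)$, valid for $z,s\ge0$, gives $g(s)\le3e^{-s}$. For $s\ge2$, this is at most $e^{-s/4}$. For $0\le s\le2$, convexity and $g(2)\le1/2$ give $g(s)\le1-s/4\le e^{-s/4}$. The removed time is therefore
$$\delta\sum_v(k_v(y)-\sigma b_v)^+=\delta\omega\,g(\nu\sigma)\le\beta\,\mathrm{opt}\;e^{-\sigma/(30\kappa)}.$$
Observation 1 yields the claimed cost.

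In every call, the weights account for preceding pauses whose total amount, together with that of the current schedule, is at most $J$. Hence $\lambda\le\Phi_q\le Je^{\lambda J}$, and Step 3 has $O(J)$ groups. Each call makes $J^{O(1)}$ recursive calls, and the recursion has depth at most $\kappa$. All paths have $O(nJ)$ arcs, so all numbers have bit length polynomial in $J$ and the input size. □

## 6 An easier variant: trees

The only cycles in the cactus of Section 4 are the rest areas. Excluding them changes the threshold, because a driver on a tree must retrace every detour.

**Theorem 3.** *Fix rationals $\beta,\epsilon>0$, and suppose that $G$ is a tree. There is a polynomial-time $(1+\beta/2+\epsilon,1)$-approximation. Unless $\mathcal P=\mathcal{NP}$, there is no polynomial-time $(1+\beta/2-\epsilon,\sigma)$-approximation for any constant $\sigma\ge1$, even with slopes in $\{-1,0,1\}$.*

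*Proof.* Root the tree at $o$, and let $o=u_0,\dots,u_k=d$ be the simple path to $d$. Given an optimal solution, form a solution on this path as follows. At $u_0$, wait as long as the optimum does there in total. At $u_i$, for $i\ge1$, wait as long as the optimum does there after its last traversal of $(u_{i-1},u_i)$.

The new solution is $1$-feasible. By consistency and induction on $i$, it enters $(u_i,u_{i+1})$ no later than the optimum does for the last time. It thus reaches $d$ no later than the optimum.

Waiting is lost at a node only if the optimum traverses the edge to its parent at least twice, counting both directions. There are at most $\mathrm{opt}/(2C_{min})$ such nodes, and each loses at most $\beta C_{min}$. By (1), the new solution costs at most $(1+\beta/2)\,\mathrm{opt}$.

On the directed path $u_0,\dots,u_k$, cumulative limits coincide with limits per visit, and we may assume that $W\le n\beta C_{min}$. By [13, Proposition 7], a $(1+\epsilon')$-approximation for limits per visit can be computed in time polynomial in the input size, $W/C_{min}$ and $1/\epsilon'$. Taking $\epsilon'=\epsilon/(1+\beta/2)$ proves the first claim.

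For the second claim, replace each rest area of Section 4 by a star centered at its gate. The star has $M$ leaves with $W_v=B$, joined to the gate by arcs of travel time $c$ in both directions. Set $\Delta=2Mc$. The network is now a tree, and the bound $H\le\Lambda^4(B+3c)$ still holds.

Property (R) also holds. Indeed, $l$ visits to leaves within a time $\theta+1$ allow a total wait of at most $\min(lB,\ \theta+1-2cl)\le MB+1$. Lemmas 3–5 are therefore unchanged. Inequality (5) becomes $T_0\le(1+2/\Lambda)\,2NMc$, so (6) holds with $\beta/2$ in place of $\beta$. Choosing a large enough constant $h$ completes the proof. □
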